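# Optimal Error Exponents for Variable Selection in Additive Models with Validation Data and an Unspecified Measurement Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when validation data can replace knowledge of the measurement error law in variable selection for nonparametric additive models. The number of covariates is fixed, and a bound on the second moment of the response is known. For a primary sample of size $n$, false inclusions are required to have probability at most $e^{-n\eta+o(n)}$. We find the best exponent of the probability of missing a covariate that is available to an oracle who knows the error law, for all but at most one $\eta$. A two-stage convex procedure attains this exponent at every law, provided that the validation size $m$ satisfies $m/n\to\infty$. It needs no completeness, smoothness or bound on ill-posedness. The condition $m/n\to\infty$ is also necessary. When $m/n$ has a finite positive limit, we find and attain the optimal exponent for laws with densities, for all but countably many $\eta$. Finally, for analytic cones of bounded components, consistent selection is possible exactly when the components share some approximation rate.

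**Keywords:** additive models, component selection, error exponents, measurement errors, oracle property, validation data

## 1. INTRODUCTION

Let a response $Y$ follow the additive model

$$Y=f(X)+\varepsilon,\qquad f(X)=\mu+\sum_{s=1}^p f_s(X^s),\qquad E(\varepsilon\mid X,W)=0, \tag{1}$$

in which $W$ is a surrogate for the covariate vector $X$. The data are a primary sample of $n$ copies of $(Y,W)$ and an independent validation sample of $m$ copies of $(X,W)$. We call the law of $(X,W)$ the *error law* and leave it unspecified. The aim is to find the nonzero components.

Without measurement errors, Huang, Horowitz and Wei (2010) obtained consistent selection by the adaptive group Lasso. Ma and Li (2010) treated parametric and semiparametric models with measurement errors. Yin and Liu, whose article is our starting point, proposed a two-stage group Lasso for (1). They sought consistency and oracle behaviour with no error model and with $m$ proportional to $n$. Their assumptions allow $X$ to be uniform and independent of $W$. In that case no data-driven rule can distinguish $h(X^1)$ from $h(X^2)$. A guarantee for all error laws must therefore be measured against what each law permits.

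The usual response is to restrict the error law. Du, Zou and Wang (2011) derived convergence rates for nonparametric regression with validation data. In the related instrumental variable problem, Meunier et al. (2024) and Kim et al. (2025) obtained minimax estimation rates under conditions that quantify smoothness and ill-posedness. Schur et al. (2026) studied sparse linear effects with unpaired samples. These results do not say whether one procedure can perform, at every error law, as well as a statistician who knows that law.

We answer this question for the exponential rates of the two selection errors. Throughout, $p\ge2$ is fixed and a bound on $EY^2$ is known.

* One selector can match the oracle's exponents at every law if and only if $m/n\to\infty$ (Theorems 3.1 and 3.2). The ratio may diverge arbitrarily slowly, however ill-posed the problem is. The surrogate may be discrete, and $f$ need not be identified.
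* If $m/n$ has a finite positive limit, a second selector is optimal at every law satisfying a density condition, apart from countably many levels (Theorem 3.3).
* Detecting arbitrarily weak components has a further price. For analytic cones of bounded components, and designs with densities bounded above and away from zero, it is possible exactly when the components have a common approximation rate (Theorem 3.4).

The optimality criterion is due to Hoeffding (1965), who treated finite alphabets. Tusnády (1977) used refining partitions, and Zeitouni and Gutman (1991) gave a smoothed version on general spaces. Gutman (1989) replaced known finite-alphabet laws by training samples. Kitamura (2001) and Kitamura, Santos and Shaikh (2012) treated finitely many moment restrictions with a finite-dimensional parameter. We use the method of types from this literature. The obstacle here is that the null hypothesis reproduces the cell probabilities of every law in the model, so its likelihood ratio test on a partition has no power.

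Identification from unlinked samples was studied by D'Haultfœuille, Gaillac and Maurel (2022) and Li (2026). Our impossibility proof uses the category method of Dembo and Peres (1994), recently applied to conditional independence by Boeken et al. (2026) and Sutherland (2026).

Section 2 defines the selectors, and Section 3 states their properties. Section 4 concerns computation, Section 5 gives two examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. VARIABLE SELECTION VIA CONSTRAINED LIKELIHOOD

After transforming coordinates and rescaling $Y$, suppose that $X\in[0,1]^p$, $W\in[0,1]^d$ and $EY^2\le1$. For a law $Q$ of $(Y,X,W)$, let $Q_1$ be the law of $(Y,W)$ and $Q_2$ the law of $(X,W)$. The true law is $P$, and $D(\cdot\|\cdot)$ denotes Kullback–Leibler divergence.

Fix an integer $k\ge1$. Partition the ranges of $X$ and $W$ into dyadic cubes of side $2^{-k}$, indexed by $b$ and $c$ respectively. Partition the real line into two half-lines and the dyadic intervals of length $2^{-k}$ in $[-k,k)$, indexed by $a$. The number of triples $(a,b,c)$ is

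$$K=(2k2^k+2)\,2^{k(p+d)}.$$

Let $\mathcal G_s$ consist of the functions $g(x)=\sum_{t\ne s}g_t(x^t)$ with $|g|\le k$ and with each $g_t$ constant on the dyadic intervals of length $2^{-k}$. We write $g(b)$ for the value on cell $b$.

A pair of arrays $(q,z)$ is *admissible* if $q(a,b,c)$ is a probability table and $z=qy$, where $y(a,b,c)$ lies in the closure of $a$ and $\sum qy^2\le1$. Its margins are denoted by $q_1(a,c)$, $q_2(b,c)$ and $z_2(b,c)$. Every law with $EY^2\le1$ gives an admissible pair, with $q$ its cell probabilities and $z$ the integrals of $Y$ over the cells.

In the first stage, compute the table $\hat P_2(b,c)$ of relative frequencies in the validation sample. In the second stage, compute the primary table $\hat P_1(a,c)$ and

$$\Lambda_s=\inf D(\hat P_1\|q_1). \tag{2}$$

The infimum is over admissible $(q,z)$ and $g\in\mathcal G_s$ such that

$$\sum_{b,c}|q_2-\hat P_2|\le\frac1k,\qquad \sum_{b,c}|z_2-g\hat P_2|\le\frac1k,\qquad \sum_{b,c}g^2\hat P_2\le2. \tag{3}$$

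For a threshold $\eta>0$, the *two-stage selector* is $\hat S=\{s:\Lambda_s>\eta\}$.

When $m$ is comparable to $n$, both samples should enter the likelihood. Put

$$\tilde\Lambda_s=\inf\Big\{D(\hat P_1\|q_1)+\frac mn D(\hat P_2\|q_2)\Big\}, \tag{4}$$

where $(q,z)$ is admissible, $g\in\mathcal G_s$ and $z_2=gq_2$. The *joint selector* is $\tilde S=\{s:\tilde\Lambda_s>\eta\}$.

It is essential that $g$ be constant on cells. Otherwise the position of one covariate $X^t$, $t\neq s$, within its interval could encode the whole triple $(a,b,c)$. The cell probabilities of any law would then be reproduced by a model in which $Y$ is a function of $X^t$ alone.

## 3. THEORETICAL RESULTS

Let $\mathcal A_s(Q)$ be the closure in $L^2(Q)$ of the sums $\sum_{t\ne s}g_t(X^t)$ with square-integrable terms. It depends only on the law of $X$. Define

$$\mathcal H_s=\{Q:\ E_QY^2\le1,\ E_Q(Y\mid X,W)\in\mathcal A_s(Q)\},\qquad \mathcal H_s(P_2)=\{Q\in\mathcal H_s:Q_2=P_2\}.$$

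The *active set* is $S=\{s:P\notin\mathcal H_s\}$. If $X$ has a density bounded above and away from zero, $S$ is the set of nonconstant components.

Call $s$ *indispensable* if no $Q\in\mathcal H_s$ has $(Q_1,Q_2)=(P_1,P_2)$. Let $S_*\subseteq S$ be the set of such covariates. These are the covariates whose activity follows from the observable laws. If the error law is *complete*, meaning that $h\mapsto E(h(X)\mid W)$ is injective on $L^2$, then $S_*=S$.

Limits are taken along a sequence of sample sizes with $n\to\infty$. The letters $P$ and $Q$ also denote the laws of the two samples. A selector $\check S$ has *level* $\eta$ if

$$\limsup n^{-1}\log Q(s\in\check S)\le-\eta\qquad\text{for all }s\text{ and all }Q\in\mathcal H_s. \tag{5}$$

An *oracle of level* $\eta$ is a selector that may depend on $P_2$ and need satisfy (5) only for $Q\in\mathcal H_s(P_2)$. Put

$$E_s(\eta)=\inf\{D(R\|P_1):\ D(R\|Q_1)\le\eta\ \text{ for some }Q\in\mathcal H_s(P_2)\}, \tag{6}$$

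where $R$ ranges over laws of $(Y,W)$. Also put

$$\eta_s^*=\inf\{D(P_1\|Q_1):Q\in\mathcal H_s(P_2)\}.$$

**Assumption 1.** The two samples are independent and are i.i.d. from $P_1$ and $P_2$. Model (1) holds with $EY^2\le1$, where $f$ may also be an $L^2(P)$ limit of additive functions. The dimensions $p\ge2$ and $d\geq1$ are fixed.

The first theorem describes the benchmark.

**Theorem 3.1.** Suppose that Assumption 1 holds.

(a) Every oracle $\check S$ of level $\eta>0$ satisfies

$$\limsup\,-n^{-1}\log P(s\notin\check S)\le E_s(\eta-).$$

This remains true if (5) is required only for laws in $\mathcal H_s(P_2)$ with polynomial components.

(b) The function $E_s$ is convex and nonincreasing, so $E_s(\eta-)=E_s(\eta)$ for all but at most one $\eta>0$. Moreover, $E_s(\eta)>0$ if and only if $\eta<\eta_s^*$. We always have $\eta_s^*\le\log2$, and $\eta_s^*>0$ if and only if $s\in S_*$.

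Thus only levels below $\log 2$ are of interest. A selector has the *oracle property at level* $\eta$ if it has level $\eta$ and

$$\liminf\,-n^{-1}\log P(s\notin\check S)\ge E_s(\eta) \tag{7}$$

for every $s$ and every $P$ satisfying Assumption 1. The next two assumptions concern only the sample sizes and the resolution.

**Assumption 2.** $k\to\infty$ and $K\log(n+1)=o(n)$.

**Assumption 3.** $k^4n/m\to0$.

Both can be satisfied whenever $m/n\to\infty$.

**Theorem 3.2.** Let $0<\eta<\log2$. A selector with the oracle property at level $\eta$ exists if and only if $m/n\to\infty$. More precisely:

(a) Under Assumptions 1–3, the two-stage selector has the oracle property.

(b) If $m/n$ does not tend to infinity, there is a law $P$ satisfying Assumption 1 with $E_1(\eta)>0$, under which every selector of level $\eta$ has $\liminf P(1\in\check S)=0$.

In case (b), the oracle misses the first covariate with exponentially small probability. Every selector of the same level that relies on validation data misses it with probability tending to one along a subsequence.

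We next consider $m/n\to\gamma\in(0,\infty)$, which includes the regime of Yin and Liu. For a pair $R=(R_1,R_2)$ of laws of $(Y,W)$ and $(X,W)$, whose $W$-marginals need not agree, define

$$D_\gamma(R\|Q)=D(R_1\|Q_1)+\gamma D(R_2\|Q_2),$$

$$E_s^\gamma(\eta)=\inf\{D_\gamma(R\|P):\ D_\gamma(R\|Q)\le\eta\ \text{ for some }Q\in\mathcal H_s\}.$$

**Assumption 4.** Each of $P_1$ and $P_2$ is absolutely continuous with respect to the product of its two marginals.

This holds, for example, whenever $W$ is discrete. No regularity of the densities is required.

**Theorem 3.3.** Suppose that Assumption 1 holds, $\eta>0$ and $m/n\to\gamma\in(0,\infty)$.

(a) Every selector of level $\eta$ satisfies $\limsup -n^{-1}\log P(s\notin\check S)\le E_s^\gamma(\eta-)$.

(b) Under Assumption 2, the joint selector has level $\eta$. If $P$ also satisfies Assumption 4, then $\liminf -n^{-1}\log P(s\notin\tilde S)\ge E_s^\gamma(\eta+)$.

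Since $E_s^\gamma$ is monotone, the bounds agree for all but countably many $\eta$.

At a fixed level, even an oracle cannot detect arbitrarily weak components. We finally ask when consistency is possible. Let $\mathcal F\subset L^2[0,1]$ be a nonempty set of bounded functions with zero integral.

**Assumption 5.** $\mathcal F$ is closed under multiplication by nonnegative constants. It is analytic, that is, a continuous image of a Polish space. (Every Borel set is analytic.)

Let $\mathcal M(\mathcal F)$ consist of the laws in Assumption 1 with all $f_s\in\mathcal F$ and with a density of $X$ that is bounded above and away from zero. Let $\Pi_k$ denote averaging over dyadic intervals of length $2^{-k}$. We say that $\mathcal F$ has a *common rate* if there are positive numbers $\omega_k\to0$ such that

$$\|h-\Pi_kh\|_2=O(\omega_k)\qquad\text{for each }h\in\mathcal F.$$

The constant may depend on $h$.

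**Theorem 3.4.** Suppose that Assumption 5 holds and that $n,m\to\infty$ at any relative speed.

(a) If $\mathcal F$ has a common rate, some selector satisfies $P(S_*\subseteq\check S\subseteq S)\to1$ for every $P\in\mathcal M(\mathcal F)$.

(b) Otherwise, for every selector there is $P\in\mathcal M(\mathcal F)$ with $S_*=S$ such that $P(\check S=S)$ does not tend to one. One can take $Y\in\{-1,1\}$, with $X$ and $W$ uniform and with a complete error law having a continuous positive density.

The centred Hölder functions of all positive orders have the common rate $1/k$. The centred continuous functions have none. Indeed, a common rate covers a class by countably many compact subsets of $L^2$, which Baire's theorem rules out for this class.

## 4. COMPUTATION

### 4.1. The optimization problems

Admissibility consists of linear constraints and the convex constraint $\sum z^2/q\le1$, with $0/0=0$. The constraints (3) are jointly convex in $(q,z,g)$, and the objective (2) is convex. The two-stage selector therefore requires $p$ convex programs, each with $O(K)=o(n)$ variables. Problem (4) is convex for fixed $g$, but its constraint is bilinear in $(g,q)$.

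### 4.2. The tuning parameters

For the two-stage selector, one may take the largest $k$ such that

$$K\le\sqrt n\qquad\text{and}\qquad k^8\le m/n, \tag{8}$$

with $k=1$ if there is none. For the joint selector, only the first inequality is imposed. The threshold $\eta$ is the false inclusion exponent that the user wants. Neither choice involves the smoothness of $f$ or the error law.

## 5. EXAMPLES

**Example 1.** Let $W$ be $X$ plus independent nondegenerate normal noise, mapped coordinatewise into the unit cube. The normal characteristic function has no zeros, so the error law is complete and $S_*=S$. If $m/n\to\infty$ and $0<\eta<\min_{s\in S}\eta_s^*$, then $P(\hat S\ne S)$ is exponentially small. By contrast, minimax estimation rates under normal errors are logarithmic (Fan and Truong, 1993).

**Example 2.** Put $V_t=\operatorname{sign}(X^t-1/2)$, and let $X$ have density $1+\rho V_1V_2$. Let $W$ record only $V_1$. Let $Y\in\{-1,1\}$ have conditional mean $\theta V_1$, where $0<\rho<\theta<1$. Then

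$$E(Y\mid W)=E\{(\theta/\rho)V_2\mid W\},$$

so $X^2$ alone fits the conditional mean given the surrogate perfectly. However, any $Q\in\mathcal H_1(P_2)$, with regression function $g$, satisfies

$$E_Q(YV_1)=\rho E(gV_2)\le\rho<\theta=E_P(YV_1).$$

Thus $1\in S_*$. For small $\eta$ and $m/n\to\infty$, the selector recovers $S=\{1\}$ from a one-bit surrogate, although completeness fails.

## 6. DISCUSSION

On the scale of error exponents, validation data replace the error law exactly when $m/n\to\infty$. Ill-posedness affects the value of the oracle exponent, but not the amount of validation data needed to attain it.

The results are asymptotic for each fixed law. The false inclusion bound (10) below holds in finite samples, but the miss exponent may be approached slowly. Optimality refers to model (1), in which the noise may be heteroscedastic. Stronger assumptions on the noise could permit larger exponents. Some tail restriction is needed for a positive level: without one, Lemma 8.1 with $g=0$ turns any law into a null law by arbitrarily small contamination, as in Bahadur and Savage (1956).

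We have not treated growing $p$, or the optimal exponent at finite $\gamma$ when Assumption 4 fails.

## 7. REFERENCES

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics* 199, 213–220.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22, 106–117.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2022). Partially linear models under data combination. arXiv:2204.05175.

Du, L., Zou, C. and Wang, Z. (2011). Nonparametric regression function estimation for errors-in-variables models with validation data. *Statist. Sinica* 21, 1093–1113.

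Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory* 35, 401–408.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 369–401.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* 38, 2282–2313.

Kechris, A. S. (1977). On a notion of smallness for subsets of the Baire space. *Trans. Amer. Math. Soc.* 229, 191–207.

Kim, J., Meunier, D., Gretton, A., Suzuki, T. and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898.

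Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69, 1661–1672.

Kitamura, Y., Santos, A. and Shaikh, A. M. (2012). On the asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 80, 413–423.

Li, L. (2026). Econometric inference with machine-learned proxies: partial identification via data combination. arXiv:2604.10770.

Ma, Y. and Li, R. (2010). Variable selection in measurement error models. *Bernoulli* 16, 274–300.

Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

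Tusnády, G. (1977). On asymptotically optimal tests. *Ann. Statist.* 5, 385–393.

Yin, Z. and Liu, F. The source article, on two-stage group Lasso selection in additive models with measurement errors and validation data.

Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Trans. Inform. Theory* 37, 285–290.

## 8. APPENDIX

### 8.1. Preliminary lemmas

We use the *type bound* (Dembo and Zeitouni, 1998, Section 2.1). For $N$ i.i.d. observations on at most $K$ cells with probabilities $\pi$, there are at most $(N+1)^K$ empirical tables. Each table $r$ has probability at most $e^{-ND(r\|\pi)}$.

We also use standard properties of $D$ on Polish spaces (Dupuis and Ellis, 1997). It is jointly convex and jointly lower semicontinuous under weak convergence. It does not increase under measurable maps. For $T\ge0$ with $\log T$ bounded $R$-almost surely, $D(R\|Q)\ge E_R\log T-\log E_QT$. Finally,

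$$R(A)\log\{1/Q(A)\}\le D(R\|Q)+\log2. \tag{9}$$

The tables of cell probabilities of $P_1$ and $P_2$ are denoted by $\bar P_1$ and $\bar P_2$.

**Lemma 8.1.** Suppose that $E_QY^2<\infty$, $h=E_Q(Y\mid X,W)$, $g\in L^2(Q_2)$ and $0<\delta<1$. There is a law $Q'\ge(1-\delta)Q$ with $Q_2'=Q_2$ such that

$$E_{Q'}(Y\mid X,W)=(1-\delta)g,\qquad E_{Q'}Y^2\le(1-\delta)E_QY^2+\delta^{-1}\|g-h\|_{L^2(Q)}^2.$$

In particular, $E_{Q'}Y^2\le1$ if $E_QY^2\le1$ and $\|g-h\|_{L^2(Q)}\le\delta$.

*Proof.* Draw from $Q$. Independently, with probability $\delta$, replace $Y$ by $(1-\delta)(g-h)/\delta$. The stated moments follow directly. ∎

**Lemma 8.2.** Let $R$ and $Q$ be pairs of laws for the two samples. Suppose either that $\limsup m/n\le\gamma<\infty$ with $\gamma>0$ and $D_\gamma(R\|Q)<t$, or that $R_2=Q_2$ and $D(R_1\|Q_1)<t$. Then any events $A_n$ satisfy

$$R(A_n)\le e^{nt}Q(A_n)+o(1).$$

*Proof.* By the law of large numbers, the log likelihood ratio of $R$ to $Q$ is at most $nt$ with $R$-probability tending to one. Split $A_n$ according to this event. ∎

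**Lemma 8.3.** Suppose that $E_{Q^j}Y^2\le1$ and $Q_2^j\to P_2$ weakly. Suppose also that $g_j\in\mathcal A_s(P)$ are bounded in $L^2(P)$ and that

$$E_{Q^j}(Y\phi)-E_P(g_j\phi)\to0$$

for every continuous $\phi(x,w)$. Then a subsequence of $Q^j$ converges weakly to an element of $\mathcal H_s(P_2)$. In particular, $\mathcal H_s(P_2)$ is weakly compact.

*Proof.* The laws are tight. Pass to a subsequence on which $Q^j\to Q$ weakly and $g_j\to g$ weakly in $L^2(P)$. Then $Q_2=P_2$ and $E_QY^2\le1$. A closed subspace is weakly closed, so $g\in\mathcal A_s(P)$.

The moment bound makes $Y$ uniformly integrable. Hence $E_Q(Y\phi)=E_P(g\phi)$ for all continuous $\phi$, which gives $E_Q(Y\mid X,W)=g$. For the last assertion, take $g_j=E_{Q^j}(Y\mid X,W)$, whose norm is at most one. ∎

**Lemma 8.4.** Let $R_j,F_j,G_j,F_j',G_j'$ be probability measures with $D(R_j\|F_j)$ and $D(R_j\|G_j)$ bounded. Suppose that $F_j-F_j'$ and $G_j-G_j'$ tend to zero in total variation. Then there are probability measures $R_j'$ with

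$$D(R_j'\|F_j')\le D(R_j\|F_j)+o(1),\qquad D(R_j'\|G_j')\le D(R_j\|G_j)+o(1).$$

*Proof.* We omit $j$. Choose $\tau\to0$ so that both total variation distances are $o(\tau)$. Using densities with respect to a common measure, put

$$B_F=\{dF'<(1-\tau)dF\},\qquad B_G=\{dG'<(1-\tau)dG\},\qquad B=B_F\cup B_G.$$

Then $F(B_F)\to0$ and $G(B_G)\to0$. By (9), $\beta=R(B)\to0$.

Let $R'=R(\cdot\mid B^c)$. Jensen's inequality gives $\int_B\log(dR/dF)\,dR\ge\beta\log\beta$. Therefore

$$D(R'\|F')\le\frac{D(R\|F)-\beta\log\beta}{1-\beta}-\log(1-\beta)-\log(1-\tau).$$

The same bound holds with $G$ in place of $F$. ∎

### 8.2. Proof of Theorem 3.1

(a) Fix $\eta'<\eta$ and $t>E_s(\eta')$. There is nothing to prove if $E_s(\eta')=\infty$. Choose $R$ and $Q\in\mathcal H_s(P_2)$ with $D(R\|Q_1)\le\eta'$ and $D(R\|P_1)<t$. Choose $\delta>0$ with $\eta'-\log(1-\delta)<\eta$.

Additive polynomials not involving $X^s$ are dense in $\mathcal A_s(P)$. Lemma 8.1 therefore gives $Q'\in\mathcal H_s(P_2)$ with polynomial components and $Q'\ge(1-\delta)Q$. Thus $D(R\|Q_1')<\eta$.

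By (5) and Lemma 8.2, the event $s\in\check S$ has probability tending to zero under the pair $(R,P_2)$. A second application of that lemma gives

$$1-o(1)\le e^{nt}P(s\notin\check S).$$

Let $t\downarrow E_s(\eta')$ and then $\eta'\uparrow\eta$.

(b) Mixing laws with the same marginal $P_2$ averages their regression functions. Hence $\mathcal H_s(P_2)$ is convex, and joint convexity of $D$ makes $E_s$ convex. It is clearly nonincreasing. Such a function is continuous on $(0,\infty)$, except possibly at the left endpoint of the interval where it is finite.

By Lemma 8.3 and lower semicontinuity, the infimum defining $\eta_s^*$ is attained. It follows that $\eta_s^*=0$ exactly when $s\notin S_*$. Taking $R=P_1$ also gives $E_s(\eta)=0$ for $\eta\ge\eta_s^*$.

Conversely, suppose that $E_s(\eta)=0$. By Pinsker's inequality, there are $R^j\to P_1$ and $Q^j\in\mathcal H_s(P_2)$ with $D(R^j\|Q_1^j)\le\eta$. Compactness and lower semicontinuity give $\eta_s^*\le\eta$.

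Finally, multiply $Y$ by an independent random sign. The resulting law lies in $\mathcal H_s(P_2)$ and dominates $P/2$. Hence $\eta_s^*\le\log2$. ∎

### 8.3. Proof of Theorem 3.2

Let $\Omega$ be the event $\sum|\hat P_2-\bar P_2|\le k^{-2}$. Hoeffding's inequality and a union bound over sets of cells give

$$P(\Omega^c)\le2^Ke^{-m/(2k^4)}.$$

Under Assumptions 2 and 3, this is $o(e^{-nt})$ for every fixed $t$.

*Part (a): false inclusions.* Let $P\in\mathcal H_s$, with regression function $f$, and fix $\delta\in(0,1)$. Dyadic step functions are dense in $L^2$ of any probability measure on $[0,1]$. Thus, for all large $k$, some $g_0\in\mathcal G_s$ satisfies $\|g_0-f\|_{L^2(P)}\le\delta$.

Apply Lemma 8.1 to $P$ and $g_0$. Let $(q,z)$ be the admissible pair of the resulting law, and put $g=(1-\delta)g_0$. Then

$$q_1\ge(1-\delta)\bar P_1,\qquad q_2=\bar P_2,\qquad z_2=g\bar P_2,\qquad \sum g^2\bar P_2\le1.$$

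The last inequality is Jensen's. Since $|g|\le k$, all of (3) holds on $\Omega$. On that event,

$$\Lambda_s\le D(\hat P_1\|\bar P_1)-\log(1-\delta).$$

The type bound now yields

$$P(s\in\hat S)\le(n+1)^K(1-\delta)^{-n}e^{-n\eta}+2^Ke^{-m/(2k^4)}. \tag{10}$$

This holds for all $n,m,k,\eta$ whenever $g_0$ exists. Letting $n\to\infty$ and then $\delta\downarrow0$ proves (5).

*Part (a): missed covariates.* Suppose that $P(s\notin\hat S)\ge e^{-n\xi}$ along a subsequence, for a finite $\xi$. It suffices to show that $E_s(\eta)\le\xi$.

The event $\{s\notin\hat S\}\cap\Omega$ eventually has probability at least $e^{-n\xi}/2$. By the type bound, it contains an outcome whose primary table $r$ satisfies

$$D(r\|\bar P_1)\le\xi+o(1).$$

For this outcome there are an admissible pair $(q,z)$, with $z=qy$, and $g_n\in\mathcal G_s$ satisfying (3) and

$$D(r\|q_1)\le\eta+o(1).$$

Let $x_b$ and $w_c$ be the cell centres. Let $Q^n$ put mass $q(a,b,c)$ at $(y(a,b,c),x_b,w_c)$, so that $E_{Q^n}Y^2\le1$. From (3) and the definition of $\Omega$,

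$$\sum|q_2-\bar P_2|\le\frac2k,\qquad \sum|z_2-g_n\bar P_2|\le\frac2k,\qquad E_Pg_n^2\le3.$$

The first bound shows that $Q_2^n\to P_2$ weakly. A continuous $\phi(x,w)$ differs uniformly by $o(1)$ from its values at the cell centres. Hence

$$|E_{Q^n}(Y\phi)-E_P(g_n\phi)|\le\frac{2\|\phi\|_\infty}k+\sqrt3\,o(1)\to0.$$

By Lemma 8.3, we may assume that $Q^n\to Q\in\mathcal H_s(P_2)$ weakly.

We extend $r$ to a law of $(Y,W)$ in two ways. First put

$$R^n=\sum_{a,c}r(a,c)\,P_1(\cdot\mid a\times c).$$

Second, let $\tilde R^n$ put mass $r(a,c)q(a,b,c)/q_1(a,c)$ at $(y(a,b,c),w_c)$. Cells with $r(a,c)=0$ are omitted. Both laws are well defined because the two divergences of $r$ are finite. Moreover,

$$D(R^n\|P_1)=D(r\|\bar P_1),\qquad D(\tilde R^n\|Q_1^n)\le D(r\|q_1).$$

By (9), the sequence $R^n$ is tight. We may therefore assume that $R^n\to R$ weakly.

Both extensions place the mass $r(a,c)$ in the closure of $a\times c$. For a continuous function with compact support, the largest oscillation on these closed cells tends to zero. Thus $\tilde R^n\to R$ weakly as well. Lower semicontinuity gives

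$$D(R\|P_1)\le\xi,\qquad D(R\|Q_1)\le\eta.$$

Hence $E_s(\eta)\le\xi$, which proves (7).

*Part (b).* There is a finite $\gamma>0$ such that $m\le\gamma n$ along a subsequence. Write

$$\operatorname{kl}(\theta,\rho)=\frac{1+\theta}2\log\frac{1+\theta}{1+\rho}+\frac{1-\theta}2\log\frac{1-\theta}{1-\rho}.$$

Choose $\theta_0\in(0,1)$ with $\operatorname{kl}(\theta_0,0)=\eta$. The derivative of $\operatorname{kl}(\theta_0,\rho)+\gamma\operatorname{kl}(0,\rho)$ at $\rho=0$ is $-\theta_0$. We can thus choose a small $\rho>0$, and then $\theta$ slightly larger than $\theta_0$, so that

$$\operatorname{kl}(\theta,\rho)+\gamma\operatorname{kl}(0,\rho)<\eta<\operatorname{kl}(\theta,0). \tag{11}$$

Use the signs $V_t$ of Example 2, and let $W$ record $V_1$. Under $P$, let $X$ be uniform and let $Y\in\{-1,1\}$ have conditional mean $\theta V_1$.

Every $Q\in\mathcal H_1(P_2)$ has $E_Q(YV_1)=0$, since $V_1$ is independent of the other covariates. The function

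$$T=\theta YV_1+(1+Y^2)/2$$

is nonnegative and has $E_QT\le1$. Hence $D(P_1\|Q_1)\ge E_P\log T=\operatorname{kl}(\theta,0)$. It follows that $\eta_1^*>\eta$, so $E_1(\eta)>0$.

Now define $Q\in\mathcal H_1$ by giving $X$ the density $1+\rho V_1V_2$ and setting $Y=V_2$, with the same surrogate. Then $D_\gamma(P\|Q)$ is the left side of (11). By Lemma 8.2 and (5), $P(1\in\check S)\to0$ along the subsequence. ∎

### 8.4. Proof of Theorem 3.3

(a) Take $R$ and $Q\in\mathcal H_s$ with $D_\gamma(R\|Q)<\eta$ and $D_\gamma(R\|P)<t$. Lemma 8.2 first gives $R(s\in\check S)\to0$. It then gives $P(s\notin\check S)\ge e^{-nt}(1-o(1))$. Taking the infimum over such $R,Q,t$ proves the bound.

(b) If $P\in\mathcal H_s$, the triple $(q,z,g)$ used for (10) is feasible in (4). Thus

$$n\tilde\Lambda_s\le nD(\hat P_1\|\bar P_1)+mD(\hat P_2\|\bar P_2)-n\log(1-\delta).$$

There are at most $(n+1)^K(m+1)^K=e^{o(n)}$ pairs of tables. The type bound, followed by $\delta\downarrow0$, proves (5).

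Now let $P$ satisfy Assumption 4, and suppose that $P(s\notin\tilde S)\ge e^{-n\xi}$ along a subsequence, with $\xi$ finite. The type bound gives tables $r=(r_1,r_2)$ and a triple $(q,z,g)$, feasible in (4), such that

$$D_\gamma(r\|\bar P)\le\xi+o(1),\qquad D_\gamma(r\|q)\le\eta+o(1). \tag{12}$$

Here $m/n$ can be replaced by $\gamma$ because all four divergences are bounded.

Let $\nu_a,\nu_b,\nu_c$ be the marginal laws of $Y,X,W$ under $P$, conditioned on the respective cells. On a cell of probability zero, use any law concentrated on that cell. For tables $t_1(a,c)$ and $t_2(b,c)$, define

$$t_1^\circ=\sum t_1(a,c)\,\nu_a\otimes\nu_c,\qquad t_2^\circ=\sum t_2(b,c)\,\nu_b\otimes\nu_c.$$

This operation preserves divergences. With respect to the product of the marginals, the density of $\bar P_i^\circ$ is the cell average of the density of $P_i$. The partitions are nested and generate the Borel sets. Martingale convergence therefore gives $\bar P_i^\circ\to P_i$ in total variation.

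We next construct null laws whose observable marginals are close to $q_1^\circ$ and $q_2^\circ$. Draw $(a,b,c)$ from $q$ and put $Y_0=y(a,b,c)$. Given the triple, draw $X\sim\nu_b$ and $W\sim\nu_c$ independently. If $a$ is bounded, draw $Y\sim\nu_a$ independently. Otherwise put $Y=Y_0$. Call the resulting law $Q^\circ$.

We have $Q_2^\circ=q_2^\circ$. The unbounded cells have $q$-mass at most $k^{-2}$, so $Q_1^\circ-q_1^\circ\to0$ in total variation. The relation $z_2=gq_2$ gives $E(Y_0\mid X,W)=g(X)$. Since $|Y-Y_0|\le2^{-k}$,

$$|E_{Q^\circ}(Y\mid X,W)-g|\le2^{-k},\qquad E_{Q^\circ}Y^2\le(1+2^{-k})^2.$$

Apply Lemma 8.1 with $\delta=1/k$. For large $k$, the new law $Q^n$ has second moment at most

$$(1-1/k)(1+2^{-k})^2+k4^{-k}\le1.$$

Thus $Q^n\in\mathcal H_s$, and $Q_i^n-q_i^\circ\to0$ in total variation for $i=1,2$.

Apply Lemma 8.4 to each $r_i^\circ$, replacing $\bar P_i^\circ$ by $P_i$ and $q_i^\circ$ by $Q_i^n$. From (12) we obtain pairs $R^n$ with

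$$D_\gamma(R^n\|P)\le\xi+o(1),\qquad D_\gamma(R^n\|Q^n)\le\eta+o(1).$$

Hence $E_s^\gamma(\eta')\le\xi$ for every $\eta'>\eta$, as required. ∎

### 8.5. Proof of Theorem 3.4

*Part (a).* Use all the validation data and only $N=\lfloor\sqrt{\min(n,m)}\rfloor$ primary observations. Then $m/N\to\infty$. Choose $k$ by (8), with $N$ in place of $n$. Apply the two-stage selector with threshold $\sqrt{\tau}$, where

$$\tau=\omega_k+N^{-1}K\log(N+1)\to0.$$

If $s\notin S$, then $g_0=\mu+\sum_{t\ne s}\Pi_kf_t$ eventually belongs to $\mathcal G_s$. It also satisfies $\|g_0-f\|_{L^2(P)}=O(\omega_k)$. By (10), the probability of including $s$ is at most

$$\exp\{-N(\sqrt\tau-O(\tau))\}+o(1).$$

This tends to zero because $\tau\ge1/N$.

If $s\in S_*$, fix $\eta\in(0,\eta_s^*)$. Eventually $\sqrt\tau<\eta$, and $P(\Lambda_s\le\eta)\to0$ by Theorems 3.1(b) and 3.2(a).

*Part (b).* The proof has four steps.

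**Step 1: a class that is nowhere compact.** Call a subset of $L^2[0,1]$ *small* if it is covered by countably many compact sets $C_j$. A small set has the common rate

$$\omega_k=\frac1k+\sum_j2^{-j}\min\Big\{1,\sup_{h\in C_j}\|h-\Pi_kh\|_2\Big\}.$$

Therefore $\mathcal F$ is not small. Neither is the analytic set $\mathcal F_0=\{h\in\mathcal F:\|h\|_\infty\le1/2\}$, since its positive integer multiples cover $\mathcal F$.

We use a standard reduction; compare Kechris (1977). Write $\mathcal F_0=\pi(Z_0)$, with $Z_0$ Polish and $\pi$ continuous. Remove from $Z_0$ all open sets with small image. Their union is a countable union of such sets, so it has small image. The remainder $Z$ is therefore nonempty and closed. No nonempty relatively open $V\subseteq Z$ has small image. In particular, $\pi(V)$ is not relatively compact.

**Step 2: complete error laws are generic.** Let $\mathcal K$ be the continuous positive densities $\kappa(x,w)$ whose $X$- and $W$-marginals are uniform, with the supremum norm. It is open in a closed affine space, so it is completely metrizable. Put

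$$T_\kappa h(w)=\int h(x)\kappa(x,w)\,dx.$$

Let $(\phi_i)_{i\ge0}$ and $(\psi_j)_{j\ge0}$ be the orthonormal tensor Legendre bases on the two cubes, with $\phi_0=\psi_0=1$. By polynomial approximation and correction of the marginals, the positive densities

$$1+\sum_{1\le i,j\le J}c_{ij}\phi_i(x)\psi_j(w)$$

are dense in $\mathcal K$. Adding $\sum_{i\ge1}\epsilon_i\phi_i(x)\psi_{J+i}(w)$, with sufficiently small positive $\epsilon_i$, makes the operator injective and changes the density arbitrarily little. This is a construction of the kind used by Andrews (2017).

The noninjective kernels form the union, over $i\ge0$ and $l\ge1$, of the sets

$$\{\kappa:\ T_\kappa h=0\text{ for some }h\text{ with }\|h\|_2\le1,\ \langle h,\phi_i\rangle\ge1/l\}.$$

Each is closed, by weak compactness of the unit ball. Thus the complete kernels form a dense $G_\delta$ set.

**Step 3: the category argument.** For $(\kappa,\zeta)\in\mathcal K\times Z$, let $P^{\kappa,\zeta}$ have error density $\kappa$, response $Y\in\{-1,1\}$ and regression function $\pi(\zeta)(x^2)$. Suppose that a selector is consistent on all the laws described in part (b). The sets

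$$B_l=\{(\kappa,\zeta):P^{\kappa,\zeta}(1\in\check S)\le1/2\text{ for all }n\ge l\}$$

are closed, since the laws of the samples depend continuously on $(\kappa,\zeta)$ in total variation. Their union contains every pair with $\kappa$ complete. By Baire's theorem, some $B_l$ contains a nonempty open set $U\times V$.

**Step 4: an alternative that these null laws imitate.** Choose a complete $\kappa\in U$. By Step 1, there are $h_i\in\pi(V)$ converging weakly in $L^2$ to some $h_*$, with $\|h_i-h_*\|_2$ bounded away from zero. Choose continuous functions $u_i$ such that

$$|u_i|\le2,\qquad \int u_i=0,\qquad \|u_i-(h_i-h_*)\|_2\to0.$$

Then $u_i\to0$ weakly. After discarding finitely many terms,

$$\beta_i:=\int u_ih_i=\|h_i-h_*\|_2^2+o(1)$$

is bounded below by a positive constant.

Regard $h_i$ as a function of $x^2$. Fix a nonzero $h\in\mathcal F_0$. For $\delta\in(0,1)$ and an index $j$, put

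$$f'(x)=\delta h(x^1)+h_j(x^2),\qquad \kappa_i(x,w)=\kappa(x,w)+\beta_i^{-1}u_i(x^2)\,T_\kappa(f'-h_i)(w).$$

Both $u_i$ and $T_\kappa(f'-h_i)$ have zero integral, so $\kappa_i$ has uniform marginals. The operator $T_\kappa$ is compact from $L^2$ into the continuous functions. Hence $T_\kappa h_i$ converges uniformly. We can therefore fix $j$ large and $\delta$ small so that $\kappa_i\in U$ for all $i\ge j$.

Let $P'$ be the law with $Y\in\{-1,1\}$, error density $\kappa$ and regression function $f'$. It belongs to $\mathcal M(\mathcal F)$, its error law is complete, and its first covariate is active. Let $P^i$ be the corresponding law with density $\kappa_i$ and regression function $h_i(x^2)$. By construction,

$$T_{\kappa_i}h_i=T_\kappa h_i+T_\kappa(f'-h_i)=T_\kappa f'.$$

Since $Y$ is binary and $W$ is uniform, the primary sample has the same law under $P^i$ and $P'$.

Furthermore, $\kappa_i\to\kappa$ weakly in $L^2$. Testing against product functions shows that $\kappa_i^{\otimes m}\to\kappa^{\otimes m}$ weakly in $L^2$ for each fixed $m$. Consequently, for every $n\ge l$,

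$$P'(1\in\check S)=\lim_{i\to\infty}P^i(1\in\check S)\le1/2.$$

This contradicts consistency at $P'$. ∎
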